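\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Ri{\mathbb{R}\cup \{+\infty\}}
\def\pa{\partial}
\def\dom{\mathrm{dom}\,}
\def\dist{\mathrm{dist}\,}
\def\e{\varepsilon}

\title{An integral form of the primal Clarke-Ledyaev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The primal Clarke-Ledyaev inequality of Hamamdjiev, Ivanov and Zlateva provides one mean value point of a lower semicontinuous function between a point $a$ and a closed, convex and bounded set $A$. We strengthen it to an integral inequality over the mean value points lying on a single path from $a$ to $A$. When the multidirectional derivative is bounded above, this gives a sharp lower bound for the length of the set of mean value points in every Banach space. The path can always be chosen Lipschitz, with velocities arbitrarily close to $A-a$, if and only if $A$ is weakly compact. In reflexive spaces we also derive an integral inequality for subdifferentials.
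\end{abstract}

\section{Introduction}
\label{sec:intro}

Our aim is to find out how many points satisfy the multidirectional mean value inequality, and whether they can be collected along one curve.

F. Clarke and Yu. Ledyaev \cite{CL} compared the value of a lower semicontinuous function at a point of a Hilbert space with its values on a convex set. Their inequality was carried over to smooth Banach spaces in \cite{Zhu} and to abstract subdifferentials in \cite{ACL}. There are versions for nonconvex sets \cite{IZ}, for functions unbounded below \cite{LZ}, and for two sets \cite{CL2,HI}. More recently, M. Hamamdjiev, M. Ivanov and N. Zlateva \cite{HIZ} obtained an exact primal form, from which the subdifferential form follows. These inequalities assert the existence of one point. For an absolutely continuous function on the line much more is true: the increment is the integral of the derivative, so the derivative is at least the mean slope on a set of positive measure, see e.g. \cite{LP}. We are not aware of a multidirectional counterpart of this fact in the literature.

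Throughout, $X$ is a real Banach space and $B_X$ is its closed unit ball. For $a\in X$ and $A\subset X$ we put
$$
[a,A]:=\bigcup_{t\in[0,1]}\big(a+t(A-a)\big),\qquad A_\e:=A+\e B_X.
$$
The Lebesgue measure of $H\subset\R$ is $|H|$, and $\mathcal H^1$ is the one-dimensional Hausdorff outer measure. As in \cite{HIZ}, for $f:X\to\Ri$ and $x\in\dom f$,
$$
f^-(x;A):=\liminf_{t\downarrow0}\frac{\inf f(x+tA)-f(x)}{t}.
$$
Our starting point is the following result.

\begin{thm}[{\cite[Theorem 1.1]{HIZ}}]
\label{thm:hiz}
Suppose that $A\subset X$ is non-empty, closed, convex and bounded, $f:X\to\Ri$ is lower semicontinuous, $a\in\dom f$, and $r\le\inf f(A)$ is a real number. Then some $\bar x\in[a,A]$ satisfies $f(\bar x)\le\max\{f(a),r\}$ and $f^-(\bar x;A-a)\ge r-f(a)$.
\end{thm}

In this setting, for $\lambda\le r-f(a)$ and $t\in[0,1)$ let
$$
M_\lambda(t):=\{x\in a+t(A-a):\ f(x)\le r-\lambda(1-t),\ f^-(x;A-a)\ge\lambda\}.
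$$
The elements of $M_\lambda:=\bigcup_{t\in[0,1)}M_\lambda(t)$ are the \emph{mean value points of level} $\lambda$. For $\lambda=r-f(a)$ each of them satisfies the conclusion of Theorem~\ref{thm:hiz}. By a \emph{path from $a$ to $A$} we mean a continuous map $\gamma:[0,1]\to X$ with $\gamma(t)\in a+t(A-a)$ for all $t$. Here is our main result.

\begin{thm}
\label{thm:main}
Let $A$, $f$, $a$ and $r$ be as in Theorem~\ref{thm:hiz}, and let $\lambda\le r-f(a)$. Let $h:[a,A]\to\R$ be a bounded upper semicontinuous function such that
\begin{equation}
\label{eq:major}
f^-(x;A-a)\le h(x),\quad\forall x\in M_\lambda.
\end{equation}
Let $T$ be a bounded linear operator from $X$ to a Banach space $Y$ such that $T(A)$ is relatively weakly compact.

Then for each $\e>0$ there are a path $\gamma$ from $a$ to $A$ and a non-empty compact set $H\subset[0,1)$ such that
\begin{equation}
\label{eq:points}
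\gamma(t)\in M_\lambda(t),\quad\forall t\in H,
\end{equation}
\begin{equation}
\label{eq:integral}
\int_H\big(h(\gamma(t))-\lambda\big)\,dt\ge r-f(a)-\lambda-\e,
\end{equation}
and
\begin{equation}
\label{eq:velocity}
\dist\Big(T\,\frac{\gamma(t)-\gamma(s)}{t-s},\,T(A-a)\Big)\le\e,\quad 0\le s<t\le1.
\end{equation}
\end{thm}

Operators of finite rank are admissible for every $A$, so no assumption is added to those of Theorem~\ref{thm:hiz}. That theorem is contained in the case $\lambda=r-f(a)$: if $M_\lambda$ were empty, then $h=0$ would satisfy \eqref{eq:major}, and \eqref{eq:points} would be impossible. If $A$ is weakly compact, in particular if $X$ is reflexive, $T$ can be the identity. Then \eqref{eq:velocity} says that $\gamma$ is Lipschitz and
\begin{equation}
\label{eq:traj}
\gamma(t)-\gamma(s)\in(t-s)(A_\e-a),\quad 0\le s<t\le1.
\end{equation}
When $\lambda\le\inf h$, the estimate \eqref{eq:integral} yields
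\begin{equation}
\label{eq:NL}
r-f(a)\le\int_0^1h(\gamma(t))\,dt+\e.
\end{equation}
A constant $h$ gives an estimate for the size of $M_\lambda$.

\begin{cor}
\label{cor:length}
Let $A$, $f$, $a$ and $r$ be as in Theorem~\ref{thm:hiz}, and let $\lambda<r-f(a)$. Suppose that $f^-(\cdot\,;A-a)\le\mu$ on $M_\lambda$ for some $\mu\in\R$. Then $\mu\ge r-f(a)$ and
$$
\mathcal H^1(M_\lambda)\ge\theta\,\dist(a,A),\quad\text{where }\ \theta:=\frac{r-f(a)-\lambda}{\mu-\lambda}.
$$
If $A$ is weakly compact, then for each $\e>0$ there is a path from $a$ to $A$ which satisfies \eqref{eq:traj} and lies in $M_\lambda$ on a compact set of times of measure at least $\theta-\e$.
\end{cor}

The constant $\theta$ is the best possible, and without an upper bound for the derivative $M_\lambda$ may be a single point. Even in the plane, $h$ cannot be replaced in \eqref{eq:integral} by the derivative itself. Moreover, the compactness assumption is necessary for each individual $A$, $a$ and $T$.

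\begin{thm}
\label{thm:converse}
Let $A\subset X$ be non-empty, closed, convex and bounded, let $a\in X$, and let $T:X\to Y$ be a bounded linear operator such that $T(A)$ is not relatively weakly compact. Then there are $f$, $r$, $\lambda$ and $h$ satisfying the other assumptions of Theorem~\ref{thm:main} for which its conclusion fails with $\e=1/2$.
\end{thm}

Under norm compactness, curves satisfying inequalities like \eqref{eq:NL} are obtained as limits of polygonal lines by the Arzel\`a-Ascoli Theorem. This is the method of viability theory \cite{Aubin} and of the theory of descent curves \cite{DIL}. Without compactness one usually works with approximate trajectories or with approximate invariance, see \cite{CLR,LZ}; of these, \cite{LZ} is the closest to our work, since it derives a multidirectional inequality in this way. Passing near $M_\lambda$ is not enough for \eqref{eq:points} and \eqref{eq:integral}. Weak limits of polygonal lines do not help either, because $f$ and $h$ are semicontinuous only in norm, and $M_\lambda$ need not even be norm closed. We use instead a selection principle in reflexive spaces, Proposition~\ref{prop:select}, which is the main new tool of the paper.

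Finally, we give a dual statement. We refer to \cite[Definition 1.2]{HIZ} for the notion of a \emph{feasible subdifferential}; the only property of it that we need is recalled in Section~\ref{sec:dual}.

\begin{thm}
\label{thm:dual}
Let $\pa$ be a feasible subdifferential on a reflexive space $X$. Let $A\subset X$ be non-empty, closed, convex and bounded, let $f:X\to\Ri$ be lower semicontinuous, $a\in\dom f$, and $r<\sup_{\delta>0}\inf f(A_\delta)$. Let $\e>0$ and let $h:X\to\R$ be a bounded upper semicontinuous function such that
\begin{equation}
\label{eq:dual-major}
\inf p(A)-p(a)\le h(x),\quad\forall x\in[a,A]_\e,\ \forall p\in\pa f(x).
\end{equation}
Then there is $\gamma:[0,1]\to[a,A]_\e$ with $\gamma(0)=a$ which satisfies \eqref{eq:traj} and
$$
\int_0^1h(\gamma(t))\,dt>r-f(a).
$$
\end{thm}

Testing with $h\equiv r-f(a)$ gives back a subgradient $p$ such that $\inf p(A)-p(a)>r-f(a)$. For a Lipschitz $f$ and the Clarke subdifferential one can take $h(x)=\max_{p\in\pa f(x)}\inf p(A-a)$.

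Section~\ref{sec:primal} states the selection principle and deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:length} from it. The principle itself is proved in Section~\ref{sec:select}. Theorem~\ref{thm:dual} is proved in Section~\ref{sec:dual}, and Theorem~\ref{thm:converse} in Section~\ref{sec:converse}. The examples are collected in the Appendix.

\section{Primal result}
\label{sec:primal}

We use the Bishop-Phelps Lemma in the following form, see \cite[Lemma 1.2]{Ph} or \cite[Lemma 2.1]{HIZ}.

\begin{lem}[Bishop-Phelps]
\label{lem:bp}
Let $B$ be a non-empty, closed, convex and bounded subset of a Banach space with $0\notin B$, and let $C:=\{tv:\ t\ge0,\ v\in B\}$. If $D$ is closed and bounded and $z\in D$, then there is $y\in D\cap(z+C)$ such that $D\cap(y+C)=\{y\}$.
\end{lem}

Our second tool concerns ordered sets with a time function.

\begin{df}
\label{def:evol}
An \emph{evolution} in a Banach space $E$ is a set $P$ of \emph{states} with a transitive relation $\prec$ and maps $t:P\to[0,1]$ and $\pi:P\to E$, having the following properties for some $R>0$. (We write $u\preceq w$ if $u\prec w$ or $u=w$.)

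(E1) If $u\prec w$, then $t(u)<t(w)$ and $\|\pi(w)-\pi(u)\|\le R(t(w)-t(u))$.

(E2) Each sequence $u_1\preceq u_2\preceq\cdots$ has an upper bound $u$ such that $t(u)=\lim t(u_n)$.

(E3) If $t(u)<s\le1$, then there is $w\succ u$ with $t(w)\le s$.

\noindent
We put $P_s(u):=\{w\in P:\ w\succeq u,\ t(w)=s\}$.
\end{df}

A \emph{partition} is a finite subset of $[0,1]$ containing $0$ and $1$. For a partition $Q_n$ we denote by $q^+$ the successor of $q\in Q_n\setminus\{1\}$ in $Q_n$, and by $q_n(t)$ the largest point of $Q_n$ not exceeding $t$.

\begin{prop}
\label{prop:select}
Let $P$ be an evolution in a reflexive space $E$, let $u_0\in P$ with $t(u_0)=0$, and let $\eta>0$. Then there are partitions $Q_0\subset Q_1\subset\cdots$, with $Q_n$ of mesh at most $2^{-n}$, and states $u_q$ with $t(u_q)=q$ for all non-zero $q\in\bigcup_nQ_n$, such that:

\emph{(a)} $u_{q_n(t)}\preceq u_{q_{n+1}(t)}$ for all $t\in[0,1]$ and all $n$;

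\emph{(b)} for each $n$ there are $w_{n,q}\in P_{q^+}(u_q)$, $q\in Q_n\setminus\{1\}$, with
$$
\sum_{q\in Q_n\setminus\{1\}}\|\pi(u_{q^+})-\pi(w_{n,q})\|<\eta.
$$
\end{prop}

The states $u_q$ need not form a chain. What matters is that a state, once chosen, is kept in all finer partitions, while the total error stays below $\eta$. The proof is given in Section~\ref{sec:select}.

Now let the data of Theorem~\ref{thm:main} be given. After a translation and subtraction of a constant from $f$ and $r$, we have $a=0$ and $f(0)=0$. Put
$$
b:=r-\lambda\ge0,\qquad L:=\sup_{v\in A}\|v\|.
$$
As in \cite{ACL,HIZ}, we add a time variable. The set
$$
Z:=\{(x,t):\ 0\le t\le1,\ x\in tA\}
$$
is closed, convex and bounded. We order it by the closed convex cone generated by $A\times\{1\}$, that is, $(x,t)\le(x',t')$ if $t\le t'$ and $x'-x\in(t'-t)A$. In this case $\|x'-x\|\le L(t'-t)$. Hence every increasing sequence in $Z$ converges, and its limit is an upper bound for it. The function
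$$
\varphi(x,t):=\min\{f(x)-\lambda t,\,b\}
$$
is real-valued and lower semicontinuous on $Z$, with $\varphi(0,0)=0$ and $\varphi=b$ on $A\times\{1\}$. Let $G$ be the set of all $y=(x,t)\in Z$ such that $\varphi(y)\le\varphi(z)$ for every $z\in Z$ with $z\ge y$, and such that $\varphi(y)=f(x)-\lambda t$ if $t<1$.

\begin{lem}
\label{lem:G}
\emph{(i)} For each $z\in Z$ there is $y\in G$ with $y\ge z$ and $\varphi(y)\le\varphi(z)$.

\emph{(ii)} If $y$ is the limit of an increasing sequence $(y_n)$ in $G$, then $y\in G$ and $\varphi(y)=\lim\varphi(y_n)$.

\emph{(iii)} If $(x,t)\in G$ and $t<1$, then $x\in M_\lambda(t)$.
\end{lem}

\begin{proof}
(i) By Lemma~\ref{lem:bp} the set $\{z'\in Z:\varphi(z')\le\varphi(z)\}$ has a maximal element $y=(x,t)\ge z$. So $\varphi(z')>\varphi(z)\ge\varphi(y)$ for all $z'>y$. If $t<1$, such $z'$ exist. Then $\varphi(y)<b$, and thus $\varphi(y)=f(x)-\lambda t$.

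(ii) The sequence $\varphi(y_n)$ is non-decreasing, and for each $z\ge y$ we have $\varphi(y)\le\lim\varphi(y_n)\le\varphi(z)$. This applies to $z=y$ as well. If $y=(x,t)$ with $t<1$, then $f(x)-\lambda t\le\lim\varphi(y_n)\le b$ by the lower semicontinuity of $f$.

(iii) From $f(x)-\lambda t\le b$ we get $f(x)\le r-\lambda(1-t)$. For $0<\tau\le1-t$ and $v\in A$,
$$
f(x+\tau v)-\lambda(t+\tau)\ge\varphi(x+\tau v,t+\tau)\ge f(x)-\lambda t.
$$
Therefore $f^-(x;A)\ge\lambda$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:main}}}]
Suppose first that $b=0$. Either $(0,0)\in G$, or $\varphi$ takes a negative value, and then by Lemma~\ref{lem:G}(i) it takes a negative value on $G$. In both cases $G$ contains a point $(tv,t)$ with $v\in A$ and $t<1$. We take $\gamma(s):=sv$ and $H:=\{t\}$.

Let now $b>0$. We may assume that $\e<b$. Put $K:=1+\sup\max\{h-\lambda,0\}$ and fix $\eta\in(0,1)$ such that
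\begin{equation}
\label{eq:eta}
3\eta+2K\eta/\e\le\e.
\end{equation}
The function $k:=\max\{h-\lambda,0\}+\eta$ is upper semicontinuous and $0<k\le K$.

\smallskip
\noindent\textsc{Step 1: an evolution.}
Let $P$ be the set of pairs $u=(z,y)$ with $z\in Z$, $y\in G$ and $z\le y$. One may think of $z$ as the current position and of $y$ as the next point of $G$ to be visited. We write
$$
z(u)=(x(u),t(u)):=z,\qquad y(u):=y,\qquad\ell(u):=\varphi(y).
$$
For $u=(z,y)$ and $u'=(z',y')$ let $u\prec u'$ mean that
\begin{equation}
\label{eq:order1}
z<z',\qquad\text{either }\ y=y'\ \text{ or }\ y\le z',
\end{equation}
and
\begin{equation}
\label{eq:order2}
\ell(u')-\ell(u)\le(t(u')-t(u))\sup\{k(x):\ z\le(x,t)\le z'\}.
\end{equation}
Both conditions are transitive. Also, $u\prec u'$ implies $y\le y'$, and since $y\in G$,
\begin{equation}
\label{eq:ell}
0\le\ell(u')-\ell(u)\le K(t(u')-t(u)).
\end{equation}

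By the theorem of Davis, Figiel, Johnson and Pe\l czy\'nski \cite{DFJP}, the relatively weakly compact set $T(A)$ is the image of a bounded subset of a reflexive space $Y_0$ under an injective linear operator $J:Y_0\to Y$ with $\|J\|\le1$. Let $E:=Y_0\times\R$ with the maximum norm, and
$$
\pi(u):=(J^{-1}Tx(u),\,\ell(u)).
$$
Property (E1) follows from \eqref{eq:ell} and $x(u')-x(u)\in(t(u')-t(u))A$.

To check (E2), let $u_n=(z_n,y_n)$ be an increasing sequence. Then $(z_n)$ and $(y_n)$ increase to limits $z\le y$, and $u:=(z,y)\in P$ by Lemma~\ref{lem:G}(ii). We call $u$ the limit of $(u_n)$. If the sequence is eventually constant, $u$ is clearly an upper bound. Otherwise fix $n$. We have $z_n<z$, and $u_n\prec u_m$ for large $m$. If $y\ne y_n$, then $y_m\ne y_n$ for large $m$, so $y_n\le z_m\le z$. Finally, \eqref{eq:order2} for $u_n$ and $u$ follows from \eqref{eq:order2} for $u_n$ and $u_m$, because $\ell(u_m)\to\ell(u)$. Thus $u_n\prec u$.

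To check (E3), let $u=(z,y)$ and $t(u)<s\le1$. If $z\ne y$, take $w:=(z+\sigma(y-z),y)$ with a small $\sigma>0$. If $z=y=(x,t)$, then $x\in M_\lambda$ by Lemma~\ref{lem:G}(iii), so $f^-(x;A)<\lambda+k(x)$ by \eqref{eq:major}. Hence there are $\tau\in(0,s-t]$ and $v\in A$ such that $z':=(x+\tau v,t+\tau)$ satisfies
$$
\varphi(z')\le f(x)-\lambda t+\tau k(x)=\ell(u)+\tau k(x).
$$
Lemma~\ref{lem:G}(i) gives $y'\in G$ with $y'\ge z'$ and $\varphi(y')\le\varphi(z')$, and $u\prec(z',y')$.

By Lemma~\ref{lem:G}(i) there is also a state $u_0$ with $z(u_0)=(0,0)$ and $\ell(u_0)\le0$. Let $Q_n$, $u_q$ and $w_{n,q}$ be given by Proposition~\ref{prop:select}, and let $Q:=\bigcup_nQ_n$. Since $t(u_1)=1$, we have $\ell(u_1)=b$.

For $t\in[0,1]$ let $u^t$ be the limit of the increasing sequence $(u_{q_n(t)})_n$, and put $\xi(t):=x(u^t)$. Then $z(u^t)=(\xi(t),t)$ and
\begin{equation}
\label{eq:unif}
\|\xi(t)-x(u_{q_n(t)})\|\le2^{-n}L.
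\end{equation}
So $\xi$ is a uniform limit of step functions with jumps in $Q$, and it is continuous at every point outside $Q$.

\smallskip
\noindent\textsc{Step 2: the integral estimate.}
For $t\in[0,1)$ and $q=q_n(t)$ put
$$
\rho_n(t):=\frac{\ell(w_{n,q})-\ell(u_q)}{q^+-q}\in[0,K],\qquad\rho(t):=\limsup_{n\to\infty}\rho_n(t).
$$
By Proposition~\ref{prop:select}(b), $\int_0^1\rho_n\ge\ell(u_1)-\ell(u_0)-\eta\ge b-\eta$. Fatou's Lemma, applied to $K-\rho_n$, gives
\begin{equation}
\label{eq:rho}
\int_0^1\rho(t)\,dt\ge b-\eta.
\end{equation}
The points $x$ which enter the supremum in \eqref{eq:order2} for the pair $u_q\prec w_{n,q}$ are within $2^{1-n}L$ of $\xi(t)$, by \eqref{eq:unif}. As $k$ is upper semicontinuous, $\rho(t)\le k(\xi(t))$.

Suppose that $\rho(t)>0$. For infinitely many $n$ and $q=q_n(t)$ we then have $y(w_{n,q})\ne y(u_q)$, so $y(u_q)\le z(w_{n,q})$ by \eqref{eq:order1}. For these $n$ the time coordinate of $y(u_q)$ is at most $t+2^{-n}$. Hence the time coordinate of $y(u^t)$ is at most $t$. But $y(u^t)\ge(\xi(t),t)$, and therefore $(\xi(t),t)=y(u^t)\in G$. By Lemma~\ref{lem:G}(iii), $\xi(t)\in M_\lambda(t)$. In particular, $h(\xi(t))\ge\lambda$. We have shown that
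\begin{equation}
\label{eq:rho-pos}
\rho(t)>0\ \Longrightarrow\ \xi(t)\in M_\lambda(t)\ \text{ and }\ h(\xi(t))-\lambda\ge\rho(t)-\eta.
\end{equation}

\smallskip
\noindent\textsc{Step 3: the path.}
The function $\Delta(x,t):=\dist(Tx,tT(A))$ is continuous, positively homogeneous and, by the convexity of $A$, subadditive on $X\times[0,\infty)$. Since $z(u_q)\le z(w_{n,q})$,
$$
\Delta\big(z(u_{q^+})-z(u_q)\big)\le\|Tx(u_{q^+})-Tx(w_{n,q})\|\le\|\pi(u_{q^+})-\pi(w_{n,q})\|.
$$
Let $[s_i,t_i]$ be finitely many non-overlapping subintervals of $[0,1]$. The intervals $[q_n(s_i),q_n(t_i)]$ do not overlap either, so subadditivity and Proposition~\ref{prop:select}(b) give $\sum_i\Delta(z(u_{q_n(t_i)})-z(u_{q_n(s_i)}))<\eta$. In the limit,
\begin{equation}
\label{eq:var}
\sum_i\Delta\big(\xi(t_i)-\xi(s_i),\,t_i-s_i\big)\le\eta.
\end{equation}

Call an interval $[s,t]\subset[0,1]$ \emph{bad} if $\Delta(\xi(t)-\xi(s),t-s)>\e(t-s)$. Let $B$ be the union of the bad intervals and $U$ the union of their interiors. Each point of $B\setminus U$ is an endpoint of a component of $U$, so $B\setminus U$ is countable. A compact subset of $U$ is covered by the interiors of finitely many bad intervals, and a minimal such cover splits into two non-overlapping families. By \eqref{eq:var}, $|B|=|U|\le2\eta/\e$.

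In view of \eqref{eq:rho} there is a compact set $H\subset\{\rho>0\}\setminus(B\cup Q)$ such that $\int_H\rho\ge b-2\eta-2K\eta/\e$. From \eqref{eq:rho-pos} and \eqref{eq:eta},
$$
\int_H\big(h(\xi(t))-\lambda\big)\,dt\ge b-\e>0.
$$
In particular, $H\ne\varnothing$. The restriction of $\xi$ to the compact set $H\cup\{0,1\}$ is continuous. Let $\gamma$ be its extension which is affine on the closure of each complementary interval. Then $\gamma$ is continuous, and $(\gamma(t),t)\in Z$ because $Z$ is convex. So $\gamma$ is a path from $0$ to $A$ satisfying \eqref{eq:points} and \eqref{eq:integral}.

It remains to show that $\Delta(\gamma(t)-\gamma(s),t-s)\le\e(t-s)$ for $s<t$. No interval meeting $H$ is bad. This gives the inequality if $s,t\in H$. Each complementary interval has an endpoint in $H$, so by homogeneity the inequality also holds if $[s,t]$ lies in the closure of such an interval. Any $[s,t]$ is divided into at most three intervals of these two kinds, and \eqref{eq:velocity} follows by subadditivity.
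\end{proof}

\begin{proof}[\textbf{\emph{Proof of Corollary~\ref{cor:length}}}]
For $h\equiv\mu$ the inequality \eqref{eq:integral} reads
$$
(\mu-\lambda)|H|\ge r-f(a)-\lambda-\e.
$$
As $\e$ is arbitrary, $\mu\ge r-f(a)$, and $|H|\ge\theta-\e/(\mu-\lambda)$. Taking the identity for $T$ we get the last assertion.

Let $d:=\dist(a,A)>0$. Take for $T$ a functional $p\in X^*$ with $\|p\|=1$ and $\inf p(A-a)=d$, and let $\e<d$. By \eqref{eq:velocity}, $\|\gamma(t)-\gamma(s)\|\ge(d-\e)|t-s|$. Thus $\mathcal H^1(M_\lambda)\ge\mathcal H^1(\gamma(H))\ge(d-\e)|H|$, and we let $\e\downarrow0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:select}}
\label{sec:select}

Let $P$ be an evolution in a reflexive space $E$. We need two known facts. Every reflexive space has an equivalent norm which is Fr\'echet differentiable away from the origin \cite{Tr}. On a space with such a norm, every real-valued lower semicontinuous function has a Fr\'echet subgradient at a dense set of points \cite{BP}. Proposition~\ref{prop:select} is not affected by renorming, so we assume that the norm of $E$ is of this kind.

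The first lemma is a variant of the ordering principle of Brezis and Browder \cite{BB}.

\begin{lem}
\label{lem:descent}
Let $u\in P$, $t(u)<s\le1$, and $D:=\{w\succeq u:\ t(w)\le s\}$. Let $\Phi:D\to\R$ satisfy $\Phi(w')-\Phi(w)\le C(t(w')-t(w))$ for a constant $C$ and all $w\preceq w'$ in $D$. Suppose that for each $w\in D$ with $t(w)<s$ there is $w'\in D$ with $w'\succ w$ and $\Phi(w')\le\Phi(w)$. Then $\Phi(w)\le\Phi(u)$ for some $w\in P_s(u)$.
\end{lem}

\begin{proof}
Put $w_0:=u$. Given $w_n$, let $D_n:=\{w\in D:\ w\succeq w_n,\ \Phi(w)\le\Phi(w_n)\}$ and choose $w_{n+1}\in D_n$ with $t(w_{n+1})\ge\sup t(D_n)-2^{-n}$. Let $w$ be an upper bound as in (E2). From $\Phi(w)\le\Phi(w_m)+C(t(w)-t(w_m))$ we get $\Phi(w)\le\inf_m\Phi(w_m)$, so $w\in D_n$ for all $n$. If $t(w)<s$, the state $w'$ provided by the hypothesis also belongs to all $D_n$. Then $t(w')\le\lim t(w_n)=t(w)$, contrary to (E1).
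\end{proof}

With $\Phi=0$ and (E3) we see that $P_s(u)\ne\varnothing$ whenever $t(u)<s\le1$.

We will consider functions $c(u;s,e)\in[0,\infty)$ defined for $u\in P$, $s\in(t(u),1]$ and $e\in E$. For any $w\in P$ with $t(w)>t(u)$ we abbreviate $c(u;w):=c(u;t(w),\pi(w))$, and we set $c(u;u):=0$.

\begin{df}
Such a function $c$ is a \emph{cost} if:

(C1) $|c(u;s,e)-c(u;s,e')|\le\|e-e'\|$;

(C2) $c(u;s,e)\le c(u;w)+c(w;s,e)$ whenever $u\preceq w$ and $t(w)<s$;

(C3) $\inf\{c(u;w):\ w\in P_s(u)\}=0$ whenever $t(u)<s\le1$.
\end{df}

For instance,
$$
c_0(u;s,e):=\dist\big(e,\pi(P_s(u))\big)
$$
is a cost; (C2) holds because $P_s(w)\subset P_s(u)$. By (C1), (C3) and (E1), every cost satisfies
\begin{equation}
\label{eq:cost-bound}
c(u;s,e)\le\|e-\pi(u)\|+R(s-t(u)).
\end{equation}
Together with (C2) this gives
\begin{equation}
\label{eq:cost-lip}
c(u;w')-c(u;w)\le c(w;w')\le2R(t(w')-t(w)),\quad u\preceq w\preceq w'.
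\end{equation}

The next lemma is the only place where reflexivity is used. In its proof we steer the evolution along a straight line by correcting the current deviation at each step. This idea is borrowed from Blackwell's approachability theorem \cite{Bl}.

\begin{lem}
\label{lem:key}
The pointwise supremum $c$ of a non-empty totally ordered family $\mathcal C$ of costs is a cost.
\end{lem}

\begin{proof}
The function $c$ inherits \eqref{eq:cost-bound}, (C1) and (C2), and hence \eqref{eq:cost-lip}. Assume that (C3) fails for some $\bar u$ and $\bar s$. Put $\psi(w):=c(\bar u;w)$ for $w\succeq\bar u$, so that
$$
\alpha:=\frac{\inf\psi(P_{\bar s}(\bar u))}{\bar s-t(\bar u)}>0.
$$
For $\bar u\preceq u\preceq w$, $p\in E^*$, $N\ge1$ and $c'\in\mathcal C$ let
$$
\Psi(u,w;p,Nc'):=\psi(w)-\psi(u)+p(\pi(w)-\pi(u))+Nc'(u;w),
$$
and define
$$
m(p):=\sup\ \frac1{s-t(u)}\inf_{w\in P_s(u)}\Psi(u,w;p,Nc').
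$$
The supremum is taken over all $u\succeq\bar u$, $s\in(t(u),1]$, $N\ge1$ and $c'\in\mathcal C$. Clearly $m(0)\ge\alpha$. By \eqref{eq:cost-lip} for $c$ and (C3) for $c'$, we have $m(0)\le2R$. By (E1), $m$ is finite and $R$-Lipschitz on $E^*$.

As $E^*$ is reflexive, $m$ has a Fr\'echet supergradient $v\in E^{**}=E$ at some point $p$ with $4R\|p\|<\alpha$. Then
\begin{equation}
\label{eq:m-pos}
m(p)-R\|p\|\ge m(0)-2R\|p\|>\alpha/2.
\end{equation}
Put $\delta:=\alpha/32$ and choose $\kappa\in(0,1]$ such that
\begin{equation}
\label{eq:super}
m(p+\kappa p')\le m(p)+\kappa p'(v)+\kappa\delta,\quad\forall p'\in B_{E^*}.
\end{equation}
By the definition of $m(p)$ there are $u\succeq\bar u$, $s\in(t(u),1]$, $N\ge1$ and $c_1\in\mathcal C$ such that, with $\tau:=s-t(u)$,
\begin{equation}
\label{eq:almost}
\Psi(u,w;p,Nc_1)\ge\tau(m(p)-\kappa\delta),\quad\forall w\in P_s(u).
\end{equation}
For $w\succeq u$ let $d(w):=\pi(w)-\pi(u)-(t(w)-t(u))v$.

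\smallskip
\noindent\textsc{Claim.} For each $c_2\in\mathcal C$ with $c_2\ge c_1$ there is $w\in P_s(u)$ such that
\begin{equation}
\label{eq:claim}
Nc_2(u;w)+\|d(w)\|\le5\delta\tau.
\end{equation}

The function $\nu(e):=(\|e\|^2+\delta^2\tau^2)^{1/2}$ is $1$-Lipschitz and Fr\'echet differentiable on $E$. For $w\succeq u$ with $t(w)\le s$ consider
$$
\Phi(w):=\Psi(u,w;p,2Nc_2)+\kappa\nu(d(w))-(t(w)-t(u))(m(p)+3\kappa\delta).
$$
By \eqref{eq:cost-lip} and (E1), it satisfies the one-sided Lipschitz condition of Lemma~\ref{lem:descent}. Let $t(w)<s$ and $p':=\nu'(d(w))\in B_{E^*}$. For $0<\sigma\le s-t(w)$ and $w'\in P_{t(w)+\sigma}(w)$ we have $\|d(w')-d(w)\|\le(R+\|v\|)\sigma$. So, if $\sigma$ is small enough, all these $w'$ satisfy
$$
\nu(d(w'))-\nu(d(w))\le p'(\pi(w')-\pi(w))-\sigma p'(v)+\sigma\delta.
$$
Using this, \eqref{eq:cost-lip} for $c_2$, and then \eqref{eq:super}, we obtain
\begin{align*}
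\Phi(w')-\Phi(w)&\le\Psi(w,w';p+\kappa p',2Nc_2)-\sigma\big(m(p)+\kappa p'(v)+2\kappa\delta\big)\\
&\le\Psi(w,w';p+\kappa p',2Nc_2)-\sigma\big(m(p+\kappa p')+\kappa\delta\big).
\end{align*}
By the definition of $m(p+\kappa p')$, the last expression is negative for some $w'\in P_{t(w)+\sigma}(w)$. Lemma~\ref{lem:descent} now yields $w\in P_s(u)$ with $\Phi(w)\le\Phi(u)=\kappa\delta\tau$. On the other hand, \eqref{eq:almost} and $c_2\ge c_1$ give
$$
\Phi(w)\ge Nc_2(u;w)+\kappa\|d(w)\|-4\kappa\delta\tau.
$$
Since $\kappa\le1$, the Claim follows.

\smallskip
The point $e:=\pi(u)+\tau v$ does not depend on $c_2$, and $d(w)=\pi(w)-e$ for $w\in P_s(u)$. By \eqref{eq:claim} and (C1), $c_2(u;s,e)\le5\delta\tau$ for all $c_2\ge c_1$ in $\mathcal C$. The family is totally ordered, so $c(u;s,e)\le5\delta\tau$.

Let $w$ be given by the Claim for $c_2=c_1$. Then $Nc_1(u;w)\le5\delta\tau$ and
$$
\psi(w)-\psi(u)\le c(u;w)\le c(u;s,e)+\|d(w)\|\le10\delta\tau.
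$$
Inserting this in \eqref{eq:almost} we get $m(p)-\delta\le15\delta+R\|p\|$. That is, $m(p)-R\|p\|\le\alpha/2$, which contradicts \eqref{eq:m-pos}.
\end{proof}

By Lemma~\ref{lem:key} and Zorn's Lemma there is a cost $c\ge c_0$ which is maximal in the pointwise order. We fix it and show that it does not change when steps are subdivided. (A transfinite iteration of pseudometrics is used in a similar spirit in \cite{AGPP} to detect curve fragments in metric spaces.)

For $\delta>0$ let $c^\delta(u;s,e)$ be the infimum of the sums
\begin{equation}
\label{eq:sum}
\sum_{i=0}^{j-1}c(w_i;w_{i+1})+c(w_j;s,e)
\end{equation}
over all finite sequences of states $w_0=u,w_1,\dots,w_j$, $j\ge0$, such that $w_i\succeq u$ for all $i$, and the numbers $t(w_0)<\dots<t(w_j)<s$ have consecutive differences at most $\delta$. We do not require that $w_i\prec w_{i+1}$.

\begin{lem}
\label{lem:refine}
For every $\delta>0$ we have $c^\delta=c$.
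\end{lem}

\begin{proof}
Since $w_i\succeq u$, (C2) gives $c(u;w_{i+1})\le c(u;w_i)+c(w_i;w_{i+1})$ and $c(u;s,e)\le c(u;w_j)+c(w_j;s,e)$. Adding up, we get $c\le c^\delta$. By maximality it suffices to check that $c^\delta$ is a cost.

Divide $[t(u),s]$ by points $t(u)=t_0<\dots<t_{j+1}=s$ with gaps at most $\delta$. By (C3) for $c$ we can choose successively $w_{i+1}\in P_{t_{i+1}}(w_i)$ with $c(w_i;w_{i+1})$ as small as we wish. So $c^\delta$ is finite and satisfies (C3). Each sum \eqref{eq:sum} is $1$-Lipschitz in $e$, which gives (C1). Finally, let $u\prec w$ and $t(w)<s$. A sequence admissible for $c^\delta(u;w)$, followed by one admissible for $c^\delta(w;s,e)$, is admissible for $c^\delta(u;s,e)$, and the sums add. This gives (C2).
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{prop:select}}}]
We construct the partitions and the states inductively so that
\begin{equation}
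\label{eq:induct}
\sum_{q\in Q_n\setminus\{1\}}c(u_q;u_{q^+})<\eta.
\end{equation}
Let $Q_0:=\{0,1\}$ and use (C3) to choose $u_1\in P_1(u_0)$ with $c(u_0;u_1)<\eta$. Suppose that \eqref{eq:induct} holds for $n$. By Lemma~\ref{lem:refine} with $\delta=2^{-n-1}$, each term $c(u_q;u_{q^+})$ can be replaced by a sum \eqref{eq:sum} with $u=u_q$, $s=q^+$ and $e=\pi(u_{q^+})$, keeping the total below $\eta$. Add the times $t(w_i)$ to $Q_n$ to form $Q_{n+1}$, and put $u_{t(w_i)}:=w_i$. Then \eqref{eq:induct} holds for $n+1$.

All states inserted between $q$ and $q^+$ succeed $u_q$, which is (a). Assertion (b) follows from \eqref{eq:induct} and $c\ge c_0$.
\end{proof}

\section{Duality}
\label{sec:dual}

The only property of a feasible subdifferential that we use is the usual Clarke-Ledyaev inequality.

\begin{lem}[{\cite[Theorem 1.3]{HIZ}}]
\label{lem:cl}
Let $\pa$ be feasible, let $f:X\to\Ri$ be lower semicontinuous, and let $x\in\dom f$. Let $B\subset X$ be non-empty, closed, convex and bounded, and let $\beta<\sup_{\delta>0}\inf f(B_\delta)$. Then for each $\sigma>0$ there are $\xi\in[x,B]_\sigma$ and $p\in\pa f(\xi)$ with $\inf p(B)-p(x)>\beta-f(x)$.
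\end{lem}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:dual}}}]
We may assume that $a=0$. Choose $\delta\in(0,\e/2)$ and a real $r'$ with $r<r'\le\inf f(A_\delta)$. Since $X$ is reflexive, $A_\delta$ is convex and weakly compact. We show that
\begin{equation}
\label{eq:bridge}
f^-(x;A_\delta)\le h(x),\quad\forall x\in[0,A_\delta]\cap\dom f.
\end{equation}
Let $\mu<f^-(x;A_\delta)$ be real. For all small $t>0$,
$$
f(x)+t\mu<\inf f(x+tA_\delta)=\inf f\big((x+tA)_{t\delta}\big).
$$
Lemma~\ref{lem:cl} gives $\xi_t\in[x,x+tA]_t$ and $p_t\in\pa f(\xi_t)$ with $\inf p_t(A)>\mu$. As $t\downarrow0$ we have $\xi_t\to x\in[0,A]_\delta$, so eventually $\xi_t\in[0,A]_\e$ and $h(\xi_t)>\mu$ by \eqref{eq:dual-major}. By upper semicontinuity $h(x)\ge\mu$, and \eqref{eq:bridge} follows.

Apply Theorem~\ref{thm:main} to $A_\delta$, $r'$, $\lambda:=\min\{\inf h,\,r'-f(0)\}$ and the identity operator, with a positive $\e'<\min\{\delta,r'-r\}$ in place of $\e$. The resulting path lies in $[0,A_\delta]\subset[0,A]_\e$, its difference quotients belong to $A_{\delta+\e'}\subset A_\e$, and by \eqref{eq:NL}
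\[
\int_0^1h(\gamma(t))\,dt\ge r'-f(0)-\e'>r-f(0).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}
\label{sec:converse}

We may assume that $a=0$. By the Eberlein-\v Smulian Theorem there are $v_n\in A$ such that the sequence $e_n:=Tv_n$ has no weakly convergent subsequence. It is not weakly null, so after passing to a subsequence there is $p\in Y^*$ with $p(e_n)\ge1$ for all $n$. By a theorem of Kadec and Pe\l czy\'nski, see \cite[Theorem 1.5.6]{AK}, a bounded set which is bounded away from $0$ and is not relatively weakly compact contains a basic sequence. So we may assume that $(e_n)$ is a Schauder basis of its closed linear span $Y_1$. Let $e_n^*$ be the coordinate functionals, and
$$
F_0:=\{y\in Y_1:\ e_n^*(y)\in2^{-n}\mathbb Z\ \text{ for all }n\}.
$$
This is a closed additive subgroup of $Y$, modelled on the complete Erd\H os space \cite{Er}.

\begin{lem}
\label{lem:null}
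If $\zeta:[0,1]\to Y$ is Lipschitz, then $(p\circ\zeta)'=0$ almost everywhere on $S:=\zeta^{-1}(F_0)$.
\end{lem}

\begin{proof}
Recall that the derivative of a real Lipschitz function vanishes almost everywhere on each of its level sets. The functionals $\sum_{i\le n}p(e_i)e_i^*$ are uniformly bounded and converge to $p$ pointwise on $Y_1$. Let $p_n\in Y^*$ be their norm-preserving extensions and $g_n:=p_n\circ\zeta$. Each $g_n$ takes countably many values on $S$, so $g_n'=0$ almost everywhere on $S$.

The functions $g_n$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to a Lipschitz function $g$, and then $g_n'\to g'$ weak$^*$ in $L^\infty[0,1]$. Hence $g'=0$ almost everywhere on $S$. It remains to note that $g=p\circ\zeta$ on $S$.
\end{proof}

Put $F:=T^{-1}(F_0)$ and $L:=\|p\|\,(1+\sup_{v\in A}\|Tv\|)\ge1$. Let
$$
f(x):=\begin{cases}\max\{-2p(Tx),-1\},&x\in F,\\+\infty,&x\notin F,\end{cases}
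$$
$$
h(x):=\begin{cases}0,&x\in F,\ p(Tx)\ge1/2,\\-2,&x\in F,\ p(Tx)<1/2,\\-4L,&x\notin F,\end{cases}
$$
and take $r:=-1$, $\lambda:=-4L$. Then $f$ is lower semicontinuous, $f(0)=0$, $f\ge r$, and $h$ is bounded and upper semicontinuous. If $x\in F$, then $x+2^{-n}v_n\in F$ and $f(x+2^{-n}v_n)\le f(x)$. If also $p(Tx)<1/2$, then $f(x+2^{-n}v_n)\le f(x)-2\cdot2^{-n}$ for large $n$. So $f^-(\cdot\,;A)\le h$ on $\dom f$, and \eqref{eq:major} holds.

Suppose that $\gamma$ and $H$ satisfy \eqref{eq:integral} and \eqref{eq:velocity} with $\e=1/2$. Since $h\ge\lambda$, \eqref{eq:NL} gives $\int_0^1h(\gamma(t))\,dt\ge-3/2$. By \eqref{eq:velocity} the curve $T\circ\gamma$ is Lipschitz, and $g:=p\circ T\circ\gamma$ is $L$-Lipschitz with $g(0)=0$.

If $g<1/2$ on $[0,1]$, then $h\circ\gamma\le-2$. Otherwise $g$ reaches $1/2$, while $g'=0$ almost everywhere on $\gamma^{-1}(F)$ by Lemma~\ref{lem:null}. Then $\gamma$ spends time at least $1/(2L)$ outside $F$, where $h=-4L$, and $h\le0$ elsewhere. In both cases $\int_0^1h(\gamma(t))\,dt\le-2$, a contradiction. \qed

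\section{Appendix}
\label{sec:appendix}

The first two examples justify the comments made after Corollary~\ref{cor:length}. The third one shows that its last assertion, required for all closed, convex and bounded $A$, characterizes reflexivity, even if only Lipschitz functions are considered.

\begin{ex}
Let $X=\R$, $a=0$, $A=\{1\}$ and $\lambda'<\lambda<r\le\mu$. The function $f(x):=\min\{\mu x,\ r-\lambda'(1-x)\}$ has $f(0)=0$, $f(1)=r$ and $f^-(\cdot\,;A)\le\mu$. The points of $[0,1]$ where $f^-(x;A)\ge\lambda$ form an interval of length $(r-\lambda')/(\mu-\lambda')$, which tends to $\theta$ as $\lambda'\uparrow\lambda$. So $\theta$ cannot be increased.

If instead $f=0$ on $(-\infty,1/2]$, $f=1$ elsewhere, and $r=1$, then $M_\lambda=\{1/2\}$ for all $\lambda\in(0,1]$.
\end{ex}

\begin{ex}
Let $X$ be the Euclidean plane, $a=0$, and $A=\{1\}\times[-1,1]$. Let $D$ be the closed comb formed by the axis $\R\times\{0\}$ and the teeth
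$$
\{(j2^{-n}-s,\,s):\ 0<s\le2^{-n}\},\quad n\ge1,\ 1\le j\le2^n.
$$
Put $f(x_1,x_2):=-x_2$ on $D$ and $f:=+\infty$ elsewhere. We take $r:=0=\inf f(A)$ and $\lambda:=-5$, so that $r-f(a)-\lambda=5$.

On the teeth $f^-(\cdot\,;A)=1$. At a point $(x_1,0)$ with $0\le x_1<1$ the derivative equals $-1$. Indeed, it is at least $-1$; and if $j2^{-n}$ is the first multiple of $2^{-n}$ greater than $x_1$, then $(x_1+s,s)\in D$ for $s=(j2^{-n}-x_1)/2$.

Let $\gamma(t)=(t,\zeta(t))$ be a path from $a$ to $A$ satisfying \eqref{eq:traj} with $\e<1$, and let $H\subset[0,1)$ be a non-empty compact set with $\gamma(H)\subset D$. Denote by $\alpha$, $\beta$ and $\omega$ the times spent during $[0,\max H]$ on the teeth, on the axis and outside $D$, respectively. Almost everywhere on these three sets we have $\zeta'=-1$, $\zeta'=0$ and $\zeta'\le2$. Hence $0\le\zeta(\max H)\le2\omega-\alpha$, and so $\beta\le1-3\alpha/2$. Therefore
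$$
\int_H\big(f^-(\gamma(t);A)-\lambda\big)\,dt\le6\alpha+4\beta\le4<5-\e.
$$
Thus the upper semicontinuity of $h$ cannot be dropped in Theorem~\ref{thm:main}.
\end{ex}

\begin{ex}
Let $X$ be non-reflexive. Construct $(e_n)$, $p$ and $F_0$ as in Section~\ref{sec:converse} for the set $B_X$ and the identity operator. Put $\delta:=1/(2\|p\|)$ and let $A$ be the closed convex hull of $\bigcup_n(e_n+\delta B_X)$, so that $p\ge1/2$ on $A$.

The function $f:=\dist(\cdot\,,F_0)$ is invariant under the translations by $2^{-n}e_n$. It follows that $f^-(\cdot\,;A)=0$ on $F_0$ and $f^-(\cdot\,;A)\le-\delta$ outside $F_0$. For $a=0$, $r=\mu=0$ and $\lambda=-\delta/2$ we have $\theta=1$ and $M_\lambda\subset F_0$. If $\gamma$ satisfies \eqref{eq:traj} with $\e<\delta$, then $(p\circ\gamma)'>0$ almost everywhere. By Lemma~\ref{lem:null}, the time that $\gamma$ spends in $M_\lambda$ is zero.
\end{ex}

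\end{document}
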